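\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Monotone time-inconsistent stopping criteria that always admit an equilibrium: a classification for finite Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent stops a finite absorbing Markov chain and ranks the distributions of a reward in $[0,1]$ by a fixed functional $V$. We assume only that $V$ is continuous and strictly increasing for stochastic dominance. We prove that every such problem has a pure stationary equilibrium if and only if $V$ is, up to an increasing transformation, an infimum of expected utility certainty equivalents or the maximum of two of them. Under two regularity conditions we also characterize the functionals for which mixed stationary equilibria always exist. In both settings, if existence is not guaranteed then deciding it is NP-hard. The myopic adjustment process in pure strategies converges for every chain and every starting point exactly when $V$ is expected utility. The results are applied to non-linear functions of an expected reward and to probability distortion.
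\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X$ be a finite absorbing Markov chain with a reward function $r$, and suppose that in state $x$ a stopping time $\tau$ is worth
\begin{equation}\label{payoff}
J_\tau(x)=V\big(\text{law of } r(X_\tau) \text{ under } \mathbb P_x\big).
\end{equation}
Outside expected utility this problem is typically time-inconsistent. Following Strotz \cite{strotz}, one then places an agent in each state and looks for a strategy from which no agent wants to deviate.

Christensen and Lindensj\"o \cite{CL} develop this approach for $V(\mu)=\int f\,d\mu+g(\int h\,d\mu)$. They prove that a mixed equilibrium exists when $g$ is concave, give a mean-variance problem with no equilibrium, and ask when iterated best replies, the \emph{myopic adjustment process}, converge. Their results leave a basic question open: for which $V$ does the approach work on every chain?

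We study this question for all $V$ that are continuous and strictly increasing for stochastic dominance, with rewards in $[0,1]$ and stationary Markov strategies. Normalize $V$ by $V(\delta_a)=a$, and let $c_u$ be the certainty equivalent of a utility function $u$. The main results are the following.
\begin{itemize}
\item Pure equilibria always exist if and only if
\[
V=\inf_{u\in\mathcal U}c_u\ \text{ for some family }\mathcal U,\qquad\text{or}\qquad V=\max\{c_{u_1},c_{u_2}\}
\]
(Theorem \ref{thm:pure}). No smoothness, convexity or parametric form is assumed.
\item For $V$ satisfying two regularity conditions, mixed equilibria always exist if and only if the value never decreases as the current stopping probability is lowered from $1$ to its largest optimal level (Theorem \ref{thm:mixed}).
\item On the negative side of either classification, deciding existence is NP-hard (Corollary \ref{cor:np}).
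\item Myopic adjustment in pure strategies always converges if and only if $V=c_u$. Started from immediate stopping, it always converges if and only if $V=\inf_{u\in\mathcal U}c_u$ (Theorem \ref{thm:myopic}).
\end{itemize}

The main work is to prove necessity. When one agent changes her decision, the agents who precede her react, and the resulting changes of distribution generate a convex cone. If this cone is the whole space, the change can be fed back so as to overturn the decision that caused it. If it is not, a rigidity theorem forces $V$ into one of the two forms above.

Section \ref{sec:problem} contains the definitions and Section \ref{sec:suff} the existence results. The rigidity theorem is proved in Section \ref{sec:cones} and the classifications in Section \ref{sec:class}. Section \ref{sec:myopic} treats myopic adjustment, Section \ref{sec:appl} gives applications, and Section \ref{sec:disc} discusses the scope of the results. Two elementary lemmas are placed in the appendix.

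\subsection{Non-expected utility \& related literature}

\textbf{Mean-variance and related criteria}: Examples without stationary equilibria are given for the mean-variance criterion in \cite{BZZ,CL} and for the mean-standard deviation criterion in \cite{BZZ}. An example for conditional optimal stopping is given in \cite{NZ}. Each is a particular chain built for a particular criterion.

\textbf{Probability distortion}: Stopping under distorted probabilities is studied with precommitment in \cite{XZ} and with the equilibrium approach in \cite{HNZ}. The latter paper proves convergence of a best reply iteration for general criteria and one-dimensional diffusions, and describes the convergence question as largely open in general. In that setting immediate stopping is always an equilibrium. A related iteration for non-exponential discounting in discrete time is used in \cite{HZ}. An early study of consistent stopping without expected utility is \cite{KS}.

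\textbf{Cautious expected utility}: Infima of certainty equivalents were introduced in \cite{CDO} to model the certainty effect. They are characterized there by Dillenberger's axiom of negative certainty independence \cite{Dil}, and we use this characterization.

\section{Problem formulation}\label{sec:problem}
Let $\mathcal P$ be the set of probability measures on $[0,1]$ with the weak topology. Its finitely supported elements are called \emph{lotteries}. We write $\mu\le\nu$ if $\mu((z,1])\le\nu((z,1])$ for all $z$, and $u(\mu)$ for $\int u\,d\mu$.

\begin{definition}[Criterion]
A \emph{criterion} is a continuous function $V:\mathcal P\to\mathbb R$ such that $V(\mu)<V(\nu)$ whenever $\mu\le\nu$ and $\mu\ne\nu$.
\end{definition}

Only the ranking matters, so we always normalize $V$ by an increasing transformation to obtain $V(\delta_a)=a$.

A \emph{stopping problem} consists of a time-homogeneous Markov chain $X$ on a finite set $E$, which can reach an absorbing state from every state, and a reward function $r:E\to[0,1]$. A strategy $\mathbf p\in[0,1]^E$ stops with probability $p_x$ at each visit to $x$, using independent coins. The chain is always stopped on absorption. Let $\nu_{\mathbf p}(x)$ be the law of the reward received when starting from $x$, and let
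\[
\mu_{\mathbf p}(x):=\mathbb E_x\big(\nu_{\mathbf p}(X_1)\big)
\]
be the \emph{continuation law}. By Lemma \ref{lem:linear}, $\nu_{\mathbf p}$ is the unique solution of
\begin{equation}\label{eq:rec}
\nu(x)=p_x\delta_{r(x)}+(1-p_x)\mathbb E_x(\nu(X_1)),\quad x\in E,
\end{equation}
with $\nu(x)=\delta_{r(x)}$ at absorbing states.

We consider two games. The set of admissible stopping probabilities is $A=[0,1]$ in the \emph{mixed game} and $A=\{0,1\}$ in the \emph{pure game}. For $b\in[0,1]$ and a lottery $\mu$ put
\[
v_{b,\mu}(q):=V\big(q\delta_b+(1-q)\mu\big),\qquad R(b,\mu):=\operatorname*{arg\,max}_{q\in A}v_{b,\mu}(q).
\]
The best reply correspondence $R$ has a closed graph.

\begin{definition}[Equilibrium]
A strategy $\mathbf p\in A^E$ is an \emph{equilibrium} if $p_x\in R(r(x),\mu_{\mathbf p}(x))$ for all $x$. It is called a \emph{mixed} or a \emph{pure} equilibrium according to the game. Its value function is $x\mapsto V(\nu_{\mathbf p}(x))$.
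\end{definition}

Mixed equilibria are the equilibria of \cite{CL}, and pure equilibria correspond to the equilibrium stopping times of \cite{BZZ}. We identify a pure strategy with its stopping set $S$, which is understood to contain the absorbing states. The pure best reply, with ties resolved in favour of stopping, is
\[
\Theta(S):=\{x\in E: V(\mu_S(x))\le r(x)\}.
\]

\subsection{Classes of criteria}
A \emph{utility function} is a continuous strictly increasing $u:[0,1]\to\mathbb R$. Its certainty equivalent is $c_u(\mu):=u^{-1}(u(\mu))$.

\begin{definition}
A criterion is \emph{expected utility} if $V=c_u$ for some utility function $u$. It is \emph{cautious} if $V=\inf_{u\in\mathcal U}c_u$ for some family of utility functions. It is a \emph{two-utility criterion} if $V=\max\{c_{u_1},c_{u_2}\}$.
\end{definition}

By the representation theorem of Cerreia-Vioglio, Dillenberger and Ortoleva \cite[Theorem 1]{CDO}, a criterion is cautious if and only if
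\begin{equation}\label{NCI}
V\big(\lambda\mu+(1-\lambda)\rho\big)\ge V\big(\lambda\delta_{V(\mu)}+(1-\lambda)\rho\big)
\end{equation}
for all $\mu,\rho\in\mathcal P$ and $\lambda\in[0,1]$. By continuity it suffices to check \eqref{NCI} for lotteries.

\begin{definition}[Dip]
A criterion has a \emph{dip} if for some $b$, some lottery $\mu$ and some $s\in(0,1)$, the function $v=v_{b,\mu}$ satisfies
\begin{equation}\label{dip}
v(s)<\max_{[s,1]}v<\max_{[0,s]}v .
\end{equation}
\end{definition}

\begin{remark}[Interpretation]\label{rem:dip}
There is no dip exactly when each $v_{b,\mu}$ is non-increasing between its largest maximizer on $[0,1]$ and $1$. An agent can then move from sure stopping to a best reply without ever losing value.
\end{remark}

\begin{lemma}\label{lem:segment}
Let $V$ be cautious or a two-utility criterion. Then $v_{b,\mu}$ is strictly decreasing if $V(\mu)>b$, is smaller than $b$ on $[0,1)$ if $V(\mu)<b$, and is constant if $V(\mu)=b$. In particular, $V$ has no dip.
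\end{lemma}
\begin{proof}
Each $q\mapsto c_u(q\delta_b+(1-q)\mu)$ runs from $c_u(\mu)$ to $b$, strictly monotonically if these differ. This gives the second claim, and the first for two-utility criteria. For cautious $V$ the first claim follows by using \eqref{NCI} to replace a portion of $\mu$ by $\delta_{V(\mu)}$, and then replacing $\delta_{V(\mu)}$ by $\delta_b$. The third claim follows from the other two by continuity in $b$; it is trivial for $b\in\{0,1\}$.
\end{proof}

The next conditions are needed only for the necessity part of the mixed classification.

\begin{definition}[Regularity]\label{def:reg}
A criterion is \emph{regular} if the following hold in the mixed game.
\begin{enumerate}
\item[(R1)] For all $a<b$ there is $\eta>0$ with $1\in R(b,(1-\eta)\delta_a+\eta\delta_1)$.
\item[(R2)] There is a finite $F_0\subset[0,1]$ such that, for every finite $F\supset F_0$ and every $b\in F\cap(0,1)$, the set $R(b,\mu)$ is a singleton for a dense set of lotteries $\mu$ on $F$.
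\end{enumerate}
\end{definition}

Thus sufficiently long shots are declined, and ties are exceptional. In the pure game the analogues of (R1) and (R2) hold for every criterion, by continuity and strict monotonicity respectively.

\section{Sufficient conditions for existence}\label{sec:suff}
The first result adapts the fixed point argument of \cite[Section 4]{CL}.

\begin{theorem}\label{thm:kakutani}
If $V$ has no dip, then every stopping problem has a mixed equilibrium.
\end{theorem}
\begin{proof}
Let $R_0(b,\mu)$ be the set of $q\in R(b,\mu)$ such that $v_{b,\mu}$ is non-increasing on $[q,1]$. It is non-empty by Remark \ref{rem:dip}. It is an interval, since $v_{b,\mu}$ is constant between any two of its points. Its graph is closed because $V$ is continuous. Since $\mathbf p\mapsto\mu_{\mathbf p}$ is continuous (Lemma \ref{lem:linear}), Kakutani's theorem gives a fixed point of $\mathbf p\mapsto\prod_xR_0(r(x),\mu_{\mathbf p}(x))$.
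\end{proof}

An \emph{update} of $S$ at $x$ replaces the decision at the single state $x$ by the one prescribed by $\Theta(S)$.

\begin{theorem}\label{thm:suff}
Let $V$ be cautious or a two-utility criterion. From any stopping set, some finite sequence of updates leads to a fixed point of $\Theta$. Every fixed point of $\Theta$ is an equilibrium of both games.
\end{theorem}
\begin{proof}
The last claim follows from Lemma \ref{lem:segment}. For the first we repeatedly use the policy improvement property of Lemma \ref{lem:linear}.

Let $V=\inf_{u\in\mathcal U}c_u$. Add states of $\Theta(S)\setminus S$ one at a time until $\Theta(S)\subset S$. At a state outside $\Theta(S)$, every $u\in\mathcal U$ prefers to continue. Removing such states therefore weakly raises all continuation values, so
\begin{equation}\label{eq:shrink}
\Theta(S)\subset S'\subset S\quad\Longrightarrow\quad\Theta(S')\subset\Theta(S).
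\end{equation}
Hence removing states of $S\setminus\Theta(S)$ one at a time ends in a fixed point.

Now let $V=\max\{c_{u_1},c_{u_2}\}$. Put
\[
Q_i(S):=\{x:u_i(\mu_S(x))>u_i(r(x))\},\qquad D(S):=Q_2(S)\setminus S,
\]
so that $\Theta(S)=E\setminus(Q_1(S)\cup Q_2(S))$. For a set $D$ of non-absorbing states, let $y^D$ be the value function of the ordinary stopping problem with reward $u_1\circ r$ in which stopping is forbidden on $D$. Put
\[
B(D):=\{x:\mathbb E_x(y^D(X_1))>u_1(r(x))\}.
\]
Then $y^D$ is the unique solution of its Bellman equation, the set $E\setminus(D\cup B(D))$ is optimal, and $B(D)$ shrinks as $D$ grows. Since $u_1(\nu_S)\le y^{D(S)}$, we always have $Q_1(S)\subset B(D(S))$.

In a first phase, remove states of $S\cap Q_1(S)$ and add states of $\Theta(S)\setminus S$, one at a time, for as long as possible. Additions weakly raise $u_1(\nu_S)$, and removals raise it strictly at some state, so the phase ends. Then $u_1(\nu_S)$ solves the Bellman equation for $D(S)$. Thus $B(D(S))=Q_1(S)$, which is disjoint from $S$.

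In a second phase, remove states of $S\cap Q_2(S)$ and add states outside $S\cup D(S)\cup B(D(S))$, one at a time. These moves are updates. They weakly raise $u_2(\nu_S)$, strictly for removals, so this phase also ends. Throughout, $D(S)$ grows, and hence $B(D(S))$ shrinks and stays disjoint from $S$. At the end $S=E\setminus(D(S)\cup B(D(S)))$. Thus $u_1(\nu_S)=y^{D(S)}$, which gives $Q_1(S)=B(D(S))$. Also $Q_2(S)=D(S)$, so $\Theta(S)=S$.
\end{proof}

\section{Invariant cones and a rigidity theorem}\label{sec:cones}
In this section and in Section \ref{sec:constr} we treat two cases together: the pure game with any criterion, and the mixed game with a regular criterion. In both cases (R1) and (R2) hold.

Let $W$ be the space of finitely supported signed measures on $[0,1]$ with total mass zero. From now on, topological notions refer to the norm $\|k\|=\sum_z|k(\{z\})|$. For a finite set $F$, let $W_F$ and $\Delta_F$ consist of the elements of $W$ and the lotteries supported in $F$. Let $\Delta_F^\circ$ consist of the lotteries with support equal to $F$. By a \emph{large} $F$ we mean a finite set containing $0$, $1$, $F_0$ and the finitely many rewards and supports under discussion.

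Put $e:=\delta_1-\delta_0$. Write $k\gg0$ if $\inf_{z<1}k((z,1])>0$, and $\mu\ll\nu$ if $\nu-\mu\gg0$. This is an open condition, and $e\gg0$.

For $b\in(0,1)$ define two open sets of lotteries,
\[
C_b:=\{\mu:1\notin R(b,\mu)\},\qquad H_b:=\operatorname{int}\{\mu:R(b,\mu)=\{1\}\}.
\]
Clearly $V(\mu)>b$ implies $\mu\in C_b$. Strict monotonicity gives
\begin{equation}\label{eq:order}
\mu'\ll\mu,\ \mu\notin C_b\ \Longrightarrow\ \mu'\in H_b;\qquad
\mu'\gg\mu,\ \mu\in\overline{C_b}\ \Longrightarrow\ \mu'\in C_b .
\end{equation}
Moreover $\delta_a\in H_b$ for $a<b$, because the lottery in (R1) strictly dominates all lotteries near $\delta_a$.

\subsection{Circuits}
A \emph{gate} $T_b$, $b\in(0,1)$, sends a lottery $\mu$ to any of the lotteries $q\delta_b+(1-q)\mu$ with $q\in R(b,\mu)$. A \emph{circuit} $\Phi$ is an expression built from an input lottery and constant lotteries by finitely many gates and convex combinations. It describes an acyclic piece of a chain in which every agent uses a best reply.

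A circuit is \emph{definite} at $\mu$ if, on input $\mu$, the best reply at each of its gates is unique. In that case all possible values of $\Phi(\mu')$ tend to $\Phi(\mu)$ as $\mu'\to\mu$, since $R$ has a closed graph. For lotteries $\sigma_0,\sigma_1$ define
\[
K(\sigma_0,\sigma_1):=\overline{\{c(\Phi(\sigma_1)-\Phi(\sigma_0)):\ c>0,\ \Phi\text{ definite at }\sigma_0\text{ and }\sigma_1\}}\subset W .
\]
This is a closed convex cone containing $\sigma_1-\sigma_0$.

\begin{definition}
A closed convex cone $K\subset W$ is \emph{invariant} if $\mu_1-\mu_0\in K$ implies $T_b\mu_1-T_b\mu_0\in K$ whenever $T_b$ is definite at $\mu_0$ and $\mu_1$. It is \emph{solid} if $K_F:=K\cap W_F$ has non-empty interior in $W_F$ for all sufficiently large $F$.
\end{definition}

If $K$ is invariant or solid, then so is $-K$.

\begin{lemma}\label{lem:inv}
The cone $K=K(\sigma_0,\sigma_1)$ is invariant.
\end{lemma}
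\begin{proof}
Let $\mu_1-\mu_0\in K$, with $T_b$ definite at both lotteries. By continuity it suffices to prove the conclusion for pairs arbitrarily close to $(\mu_0,\mu_1)$.

Take $k=c(\xi_1-\xi_0)$ close to $\mu_1-\mu_0$, where $\xi_i=\Phi(\sigma_i)$, and take $F$ large. Add $|k-\mu_1+\mu_0|$ and a small multiple of the uniform law on $F$ to both $\mu_0$ and $\mu_0+k$, and normalize. After changing $c$, we may thus assume that $\mu_0,\mu_1\in\Delta_F^\circ$ and $\mu_1-\mu_0=c(\xi_1-\xi_0)$.

Choose $n$ such that $\lambda=c/n$ is smaller than all coordinates of $\mu_0$ and $\mu_1$, and put $m_j=\mu_0+j\lambda(\xi_1-\xi_0)$ for $0\le j\le n$. By (R2), the points at which $T_b$ is definite form a dense $G_\delta$ subset of $\Delta_F$. After a small common translation, $T_b$ is therefore definite at every $m_j$.

Write $m_j=\lambda\xi_0+(1-\lambda)\rho_j$ with $\rho_j\in\Delta_F$. For $j<n$, the circuit $T_b(\lambda\Phi+(1-\lambda)\rho_j)$ sends $\sigma_0$ to $T_bm_j$ and $\sigma_1$ to $T_bm_{j+1}$. Hence $T_bm_{j+1}-T_bm_j\in K$. Now sum over $j$.
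\end{proof}

\begin{lemma}\label{lem:solid}
Let $K$ be invariant, $\mu\in H_b$, $\nu\in C_b$ and $\nu-\mu\in K$. Then $K$ is solid and $\nu-\delta_b\in K$. If $\mu,\nu\in\Delta_F^\circ$ with $F$ large, then $\nu-\delta_b$ is an interior point of $K_F$.
\end{lemma}
\begin{proof}
Suppose that $\mu,\nu\in\Delta_F^\circ$. For a dense set of small $k\in W_F$ we have $R(b,\nu+k)=\{q\}$ with $q<1$, and $R(b,\mu+k)=\{1\}$. Invariance gives $(1-q)(\nu+k-\delta_b)\in K$. Since $K$ is a closed cone, $\nu-\delta_b$ is interior to $K_F$. In general, mix $\mu$ and $\nu$ with the uniform law on any large $F$, and let its weight tend to zero.
\end{proof}

\subsection{Rigidity}
We first show that a proper solid invariant cone rules out gains from randomizing with an inferior lottery.

\begin{lemma}\label{lem:nomix}
Suppose there is a solid invariant cone $K\ne W$. Then $V(\mu)<b$ implies $\mu\in H_b$, for all $b\in(0,1)$.
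\end{lemma}
\begin{proof}
This is clear in the pure game. In the mixed game it suffices, by strict monotonicity, to show that $C_b\cap\{V<b\}$ is empty. Suppose not. This open set then meets $\Delta_F^\circ$, where $F$ is so large that $K_F$ has interior and differs from $W_F$. Moving towards $\delta_0\in H_b$, we find $\mu^*\in\Delta_F^\circ$ with $\mu^*\in\overline{C_b}\setminus C_b$ and $V(\mu^*)<b$.

Take a small interior point $k$ of $K_F$, and a small $\eta>0$ with $k\pm2\eta e\in K$. If $\mu^*+k\in C_b$, apply Lemma \ref{lem:solid} to $K$ and the pair $(\mu^*-\eta e,\ \mu^*+k)$. Otherwise apply it to $-K$ and the pair $(\mu^*+k-\eta e,\ \mu^*+\eta e)$. Its hypotheses hold by \eqref{eq:order}. Replacing $K$ by $-K$ if necessary, we obtain
\[
\nu\in C_b\cap\Delta_F^\circ,\qquad V(\nu)<b,\qquad \nu-\delta_b\in\operatorname{int}K_F .
\]

In particular $R(b,\nu)\subset(0,1)$. Choose $\theta>0$ and a neighbourhood $O$ of $\nu$ in $\Delta_F$ such that, for all $\nu',\nu''\in O$,
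\[
R(b,\nu')\subset(\theta,1),\qquad \nu'-\delta_b\in\operatorname{int}K_F,\qquad \nu''-\big(\theta\delta_b+(1-\theta)\nu'\big)\in K .
\]
Let $O'$ be the dense subset of $O$ on which there is a unique best reply $q(\cdot)$. For $\nu'\in O'$, the gate $T_b$ is definite at $\theta\delta_b+(1-\theta)\nu'$ and has the value $T_b\nu'$ there. Invariance gives $T_b\nu''-T_b\nu'\in K$ for all $\nu',\nu''\in O'$.

Let $\ell\ne0$ be a linear functional on $W_F$ that is non-negative on $K_F$. Since $\nu'$ and $\nu''$ can be interchanged,
\[
\ell(T_b\nu'-\delta_b)=(1-q(\nu'))\,\ell(\nu'-\delta_b)
\]
is a positive constant on $O'$. Any two such functionals are therefore proportional, so $K_F=\{\ell\ge0\}$.

Fix $\nu'\in O'$ and let $z\in F$ maximize $\ell(\delta_z-\delta_b)$. Then $z\neq b$, and for some $s\in(0,1]$ the lottery $\rho=(1-s)\delta_b+s\delta_z$ satisfies $\ell(\rho-\nu')=0$. By strict monotonicity $\rho$ has a unique best reply $q(\rho)\in\{0,1\}$. Invariance applied to $\pm(\rho-\nu')$ gives $\ell(T_b\rho-T_b\nu')=0$. Hence $q(\rho)=q(\nu')\in(0,1)$, a contradiction.
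\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigid}
If there is a solid invariant cone $K\ne W$, then $V$ is cautious or a two-utility criterion.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:solid} and \ref{lem:nomix}, both $K$ and $-K$ have the following property:
\begin{equation}\label{G}
\begin{gathered}
\text{if } V(\mu)<V(\nu)\text{ and }\nu-\mu\in K,\\
\text{then }\nu-\delta_b\in K\text{ for all }b\in[V(\mu),V(\nu)]\cap(0,1).
\end{gathered}
\end{equation}
The endpoints are obtained by mixing both lotteries with a small amount of $\delta_0$ or $\delta_1$ and using that $K$ is closed.

Put $N:=K\cap(-K)$ and $d(\mu):=\mu-\delta_{V(\mu)}$. We call $V(\mu)$ the \emph{level} of $\mu$. A lottery $\mu$ is \emph{positive} if $d(\mu)\notin-K$, \emph{negative} if $d(\mu)\notin K$, and \emph{neutral} if $d(\mu)\in N$. Within one level, positivity and negativity are open conditions. Replacing $K$ by $-K$ interchanges them.

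Let $\mu$ be positive. Then, whenever the arguments are lotteries,
\begin{align}
V(\mu+k)&\ge V(\mu)\quad\text{for all }k\in K,\label{up}\\
V(\mu-k)&\le V(\mu)\quad\text{for all sufficiently small }k\in K.\label{down}
\end{align}
Indeed, by \eqref{G} for $-K$, a failure of \eqref{up} gives $d(\mu)\in-K$, and a failure of \eqref{down} gives $d(\mu)-k\in-K$.

Note also that \eqref{NCI} holds, so that $V$ is cautious, as soon as
\begin{equation}\label{eq:test}
d(\mu)\in K\text{ for all }\mu,\qquad\text{and}\qquad V(\mu+k)\ge V(\mu)\text{ for all }\mu\text{ and }k\in K .
\end{equation}

\emph{Step 1: $d(\mu)\in K\cup(-K)$ for every lottery $\mu$.}
We may assume that $b=V(\mu)\in(0,1)$ and, by Lemma \ref{lem:retract}, that $\mu\in\Delta_F^\circ$ with $F$ large. Since $K_F$ has interior and $V$ increases strictly in the direction $e$, there are arbitrarily small $k\in K_F$ with $V(\mu+k)\ne b$. If $V(\mu+k)<b$ for one of them, \eqref{G} gives $d(\mu)\in-K$. Otherwise it gives $d(\mu)+k\in K$ for all of them, and so $d(\mu)\in K$.

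\emph{Step 2: the case $e\in K\cup(-K)$.}
We may assume $e\in K$, and we verify \eqref{eq:test}. Applying \eqref{G} to $(\mu-\eta e,\mu)$ gives $d(\mu)\in K$ on $\Delta_F^\circ$, and hence everywhere by Lemma \ref{lem:retract}.

Suppose that $V(\mu+k)<V(\mu)$ for some $k\in K$. After mixing we may assume $\mu,\mu+k\in\Delta_F^\circ$, where $K_F\ne W_F$. Choose $b<V(\mu)$ larger than both $V(\mu+k)$ and $V(\mu-\eta e)$. Then \eqref{G} for $K$ and for $-K$ gives $\mu'-\delta_b\in N$ for all $\mu'\in\Delta_F$ near $\mu$. Thus $W_F\subset N$, a contradiction. So $V$ is cautious.

From now on assume that $e\notin K\cup(-K)$.

\emph{Step 3: the case where only one sign occurs.}
Let $m_F$ be the codimension of $N\cap W_F$ in $W_F$. For large $F$ we have $m_F\ge2$, since otherwise $K_F$ would contain a closed half-space, and hence $e$ or $-e$. Lemma \ref{lem:retract} now shows:
\begin{equation}\label{eq:dense}
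\begin{gathered}
\text{every lottery of level }b\in(0,1)\text{ is a limit}\\
\text{of non-neutral lotteries of level }b.
\end{gathered}
\end{equation}
Suppose there is no negative lottery. Then $d(\mu)\in K$ for all $\mu$, and positive lotteries are dense. So \eqref{up} extends by continuity to all pairs $\mu,\mu+k\in\Delta_F^\circ$, and then by mixing to all pairs. Thus \eqref{eq:test} holds. The case with no positive lottery is symmetric.

From now on assume that both signs occur.

\emph{Step 4: both signs occur at one level.}
Let $B_+$ and $B_-$ be the sets of levels of positive and of negative lotteries. They are non-empty, and their union is $(0,1)$ by \eqref{eq:dense}. It suffices to show that they are open.

Let $\mu$ be positive. By Lemma \ref{lem:retract} we may take $\mu\in\Delta_F^\circ$, with $F$ large, without changing its level. For a small interior point $k$ of $K_F$ and a small $\eta>0$, \eqref{down} gives
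\[
V(\mu-k)<V(\mu-k+\eta e)\le V(\mu).
\]
Thus $V(\mu'-k)<V(\mu')$ for all lotteries $\mu'$ near $\mu$, and by \eqref{G} none of these is negative. The lotteries $\mu+te$ with $t$ small attain all levels near $V(\mu)$. By \eqref{eq:dense}, each of these levels contains a non-neutral lottery near $\mu$, which must be positive. So $B_+$ is open, and by symmetry so is $B_-$.

\emph{Step 5: $K$ is a wedge.}
Take $b\in B_+\cap B_-$ and $F$ large, and let $\pi_b$ be the map of Lemma \ref{lem:retract}. The sets of $\nu\in\Delta_F^\circ$ for which $\pi_b\nu$ is positive, respectively negative, are open and non-empty. They are disjoint by Step 1. They cover $\Delta_F^\circ$ outside two affine subspaces of codimension at least $m_F-1$. Removing two affine subspaces of codimension at least two from an open convex set leaves a connected dense set. Hence $m_F=2$ for all large $F$.

It follows that $W/N$ is a plane, in which $K/N$ is a closed sector with interior and without lines. As $\pm e\notin K$, the two functionals that define this sector have strictly opposite signs at $e$. Therefore
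\[
K=\{k\in W:\ u_1(k)\ge0\ge u_2(k)\}
\]
for linear functionals $u_i$ with $u_i(e)=1$. We identify $u_i$ with the function $z\mapsto u_i(\delta_z-\delta_0)$.

\emph{Step 6: identification of $V$.}
Let $\mu\in\Delta_F^\circ$ be positive, of level $b\in F$, and put $d=d(\mu)\in K$. We claim that $V(\mu-sd)\ge b$ for $0<s<1$. Otherwise \eqref{G} for $-K$, applied to the pair $(\mu-sd,\delta_b)$, gives $\delta_c-\delta_b\in K$ for some $c<b$. A small multiple of this vector violates \eqref{up}.

If $u_1(d)>0$, then $k=d-\eta e\in K$ for small $\eta>0$. But then $V(\mu-sk)>V(\mu-sd)\ge b$ for all small $s>0$, contrary to \eqref{down}. Hence
\begin{equation}\label{eq:pos}
u_1(d(\mu))=0>u_2(d(\mu)).
\end{equation}
By Lemma \ref{lem:retract} this extends to all positive lotteries. For negative lotteries it holds with $u_1$ and $u_2$ interchanged, and for neutral ones both terms vanish. Thus every lottery satisfies
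\begin{equation}\label{eq:max}
\max_{i=1,2}\big\{u_i(\mu)-u_i(V(\mu))\big\}=0 .
\end{equation}

It remains to show that the $u_i$ are utility functions. With $\mu$ and $b$ as at the start of this step, and a small fixed $\varepsilon>0$, consider
\[
\mu_{z,\theta}:=\mu+\varepsilon(\delta_z-\delta_0-\theta e),\qquad z,\theta\in[0,1].
\]
For each $z$ there is a unique $\theta(z)$ with $V(\mu_{z,\theta(z)})=b$. Since $V$ is weakly continuous and strictly monotone, $\theta(\cdot)$ is continuous and strictly increasing. For small $\varepsilon$ all the lotteries $\mu_{z,\theta(z)}$ are positive, so \eqref{eq:pos} gives $u_1(z)=\theta(z)$. The argument for $u_2$ is symmetric. Now \eqref{eq:max} says that $V=\max\{c_{u_1},c_{u_2}\}$ on lotteries, and hence on $\mathcal P$.
\end{proof}

\section{Necessary and sufficient conditions for existence}\label{sec:class}

\subsection{Chains without equilibria}\label{sec:constr}
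In this subsection $V$ is neither cautious nor a two-utility criterion. In the mixed game we also assume that $V$ has a dip. By Theorem \ref{thm:rigid}, every solid invariant cone equals $W$. In particular,
\begin{equation}\label{eq:full}
V(\beta)>a\quad\Longrightarrow\quad K(\delta_a,\beta)=W,
\end{equation}
by Lemma \ref{lem:inv} and by Lemma \ref{lem:solid} with $a<b<V(\beta)$.

We first find an agent whose best reply jumps.

\begin{lemma}\label{lem:switch}
There are $a\in(0,1)$ and a lottery $\nu^*$ such that:
\begin{enumerate}
\item[\rm(i)] $R(a,\nu^*)=\{q_0,q_1\}$ with $q_0>q_1$;
\item[\rm(ii)] with $\bar q=(q_0+q_1)/2$, the lottery $\nu^*$ lies in the closure of both open sets
\[
Z_0:=\{\nu:R(a,\nu)\subset(\bar q,1]\},\qquad Z_1:=\{\nu:R(a,\nu)\subset[0,\bar q)\};
\]
\item[\rm(iii)] $K(\sigma_0,\sigma_1)=W$, where $\sigma_i:=q_i\delta_a+(1-q_i)\nu^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
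\emph{Pure game.} Let \eqref{NCI} fail for lotteries $\mu,\rho$. Take $\nu^*=\mu$ and $a=V(\mu)$. Then $a\in(0,1)$, and (i) and (ii) are clear. The two lotteries compared in \eqref{NCI} have different levels, and they differ by a multiple of $\sigma_1-\sigma_0$. Lemma \ref{lem:solid}, with $b$ between these levels, shows that $K(\sigma_0,\sigma_1)$ is solid. This gives (iii).

\emph{Mixed game.} Let $v=v_{a,\mu}$ satisfy \eqref{dip} at $s=s_1$. Then $a\in(0,1)$, since $v$ is not monotone. Put $\mu_s=s\delta_a+(1-s)\mu$. Condition \eqref{dip} is open. By (R2) and Baire's theorem we may therefore assume that $T_a$ is definite at $\mu_s$ for every rational $s\in[0,1)$. This means that $v$ has a unique maximizer on $[s,1]$ for these $s$.

Let $M=\max_{[s_1,1]}v$ and $s^*=\sup\{s\le s_1:v(s)>M\}\in(0,s_1)$. The maximum of $v$ on $[s^*,1]$ is $M$. It is attained at $s^*$ and, by the uniqueness just noted, at exactly one other point. So (i) holds for $\nu^*=\mu_{s^*}$, with $q_1=0$. We have $\mu_s\in Z_0$ for $s$ slightly above $s^*$ and $\mu_s\in Z_1$ for $s$ slightly below, which is (ii).

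Finally, choose $s$ with $v(s)>M\ge a$. Then $\mu_s-\delta_a$ is a positive multiple of $\sigma_1-\sigma_0$. Lemma \ref{lem:solid} with $a<b<v(s)$ shows that $K(\sigma_0,\sigma_1)$ is solid.
\end{proof}

From here to the end of the subsection, fix $b=1/2$. For large $F$, the set $C_b\cap\Delta_F^\circ$ has a boundary point $\mu_F^*\in\Delta_F^\circ$, because $\delta_0\in H_b$ and $\delta_1\in C_b$.

\begin{lemma}[Threshold circuits]\label{lem:thresh}
Let $\kappa\ll\kappa'$ lie in $\Delta_F$, with $F$ large. Let $\nu\in C_b\cap\Delta_F$ be sufficiently close to $\mu_F^*$, with $T_b$ definite at $\nu$. Then there is a circuit $G$ such that $G(\kappa')=T_b\nu$, while $G(\mu)=\delta_b$ for all $\mu$ near $\kappa$ and all $\mu\le\kappa$. It is definite at all these inputs, and $V(G(\kappa'))>b$.
\end{lemma}
\begin{proof}
Fix $\lambda>0$ smaller than all coordinates of $\mu_F^*$. For $\nu$ near $\mu_F^*$ we can write $\nu=\lambda\kappa'+(1-\lambda)\rho$ with $\rho\in\Delta_F$, and then $\lambda\kappa+(1-\lambda)\rho\ll\mu_F^*$. By \eqref{eq:order}, $G(\mu)=T_b(\lambda\mu+(1-\lambda)\rho)$ has the stated properties.
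\end{proof}

A \emph{kernel} of a directed graph is a set $I$ of vertices such that a vertex belongs to $I$ if and only if none of its out-neighbours does.

\begin{proposition}\label{prop:kernel}
For each finite directed graph with out-degrees at most two there is a stopping problem that has an equilibrium if and only if the graph has a kernel. The problem is assembled from one copy of a fixed finite piece per vertex.
\end{proposition}
\begin{proof}
We use the notation of Lemma \ref{lem:switch}. Each circuit below is chosen definite at the inputs at which it is evaluated. If $K(\sigma,\sigma')=W$, then approximating $e$ or $-e$ gives circuits that order the images of $\sigma$ and $\sigma'$ by $\ll$, in either direction.

\emph{Step 1: removing errors in the input.}
Take $\Phi_1$ with $\Phi_1(\sigma_0)\ll\Phi_1(\sigma_1)$, and follow it by a threshold circuit $G_1$. The composition equals $\delta_b$ near $\sigma_0$, and it sends $\sigma_1$ to some $\beta_1$ with $V(\beta_1)>b$.

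By \eqref{eq:full} there is $\Phi_2$ with $\Phi_2(\beta_1)\ll\Phi_2(\delta_b)$. Follow it by a threshold circuit $G_2$. This composition equals $\delta_b$ near $\beta_1$, and it sends $\delta_b$ to some $\beta_2$ with $V(\beta_2)>b$.

Finally take $\Phi_3$ with $\kappa_1:=\Phi_3(\delta_b)\ll\Phi_3(\beta_2)=:\kappa_0$. For $i=0,1$, the circuit $\Psi=\Phi_3\circ G_2\circ\Phi_2\circ G_1\circ\Phi_1$ has $\kappa_i$ as its only possible value on a neighbourhood $O_i$ of $\sigma_i$. In particular $O_0$ and $O_1$ are disjoint.

\emph{Step 2: combining two inputs.}
Let $G_3$ be a threshold circuit for $(\kappa_0+\kappa_1)/2\ll\kappa_0$, and put
\[
\Lambda(\mu,\mu'):=G_3\big(\tfrac12\Psi(\mu)+\tfrac12\Psi(\mu')\big),\qquad \beta:=G_3(\kappa_0).
\]
For $\mu,\mu'\in O_0\cup O_1$, the value of $\Lambda$ is $\beta$ if both lie in $O_0$, and $\delta_b$ otherwise.

\emph{Step 3: producing any small difference.}
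Choose $\varepsilon_0>0$ with the following property. If $\|\nu-\nu^*\|<3\varepsilon_0$ and $q\in R(a,\nu)$, then $q\ne\bar q$, and $q\delta_a+(1-q)\nu$ lies in $O_0$ if $q>\bar q$ and in $O_1$ if $q<\bar q$.

By \eqref{eq:full} there are circuits $\Phi_\pm$ with $\pm(\Phi_\pm(\beta)-\Phi_\pm(\delta_b))\gg0$. Fix a large $F$ that supports these four outputs and for which
\[
\mathcal B:=\{\nu\in\Delta_F^\circ:\|\nu-\nu^*\|<\varepsilon_0\}
\]
meets both $Z_0$ and $Z_1$. Following $\Phi_\pm$ by threshold circuits, we realize both differences $\pm(T_b\nu-\delta_b)$ for all $\nu$ in a dense subset of a non-empty open subset of $\Delta_F$. These vectors span $W_F$. Taking convex combinations of circuits, we obtain $c>0$ such that every $k\in W_F$ with $\|k\|\le c$ equals $\Xi(\beta)-\Xi(\delta_b)$ for some circuit $\Xi$ with $\Xi(\beta),\Xi(\delta_b)\in\Delta_F$.

\emph{Step 4: closing the loop.}
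By (R2), $Z_0\cup Z_1$ is dense in the connected set $\mathcal B$. Hence some $\hat\nu\in\mathcal B$ lies in the closure of both $Z_0\cap\mathcal B$ and $Z_1\cap\mathcal B$. Fix $\varepsilon\in(0,\varepsilon_0)$ smaller than all coordinates of $\hat\nu$. Choose $\nu_i\in Z_i\cap\mathcal B$ with all coordinates above $\varepsilon$ and with $\|\nu_1-\nu_0\|\le\varepsilon c$. Take $\Xi$ from Step 3 for $k=(\nu_1-\nu_0)/\varepsilon$, and write $\nu_0=\varepsilon\,\Xi(\delta_b)+(1-\varepsilon)\rho$ with $\rho\in\Delta_F$. Define
\[
\Omega(\mu,\mu'):=\varepsilon\,\Xi(\Lambda(\mu,\mu'))+(1-\varepsilon)\rho .
\]
Every possible value of $\Omega$, for arbitrary inputs, lies at distance less than $3\varepsilon_0$ from $\nu^*$. For $\mu,\mu'\in O_0\cup O_1$, the value is $\nu_1$ if both lie in $O_0$, and $\nu_0$ otherwise.

\emph{Step 5: the chain.}
For each vertex $j$ take a copy of the expression $T_a\circ\Omega$. Each gate $T_z$ in it becomes a state with reward $z$, and the outermost gate is called $x_j$. Each atom $z$ of a constant lottery becomes an absorbing state with reward $z$. The two inputs are the states $x_{j'}$ of the out-neighbours $j'$ of $j$; a missing neighbour is replaced by the constant $\sigma_0$. The argument of each gate is a convex combination of gates, inputs and atoms. Its weights are taken as the transition probabilities.

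The chain is absorbing, since each copy is acyclic and $x_j$ is followed by absorption with probability at least $1-\varepsilon$. By uniqueness in \eqref{eq:rec}, an equilibrium exists exactly when lotteries can be assigned to the states so that all the gate relations hold.

In such an assignment, the lottery at each $x_j$ lies in $O_0\cup O_1$. By Step 4, it lies in $O_1$ if and only if the lotteries at all out-neighbours lie in $O_0$. The vertices with lottery in $O_1$ thus form a kernel.

Conversely, given a kernel $I$, assign to $x_j$ a value of $T_a\nu_1$ if $j\in I$ and a value of $T_a\nu_0$ if $j\notin I$. Evaluate the other gates from the inputs outwards, with arbitrary best replies. By Step 4, all the gate relations hold.
\end{proof}

\subsection{The classification}

\begin{theorem}[Pure equilibria]\label{thm:pure}
For any criterion $V$ the following are equivalent.
\begin{enumerate}
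\item[\rm(a)] Every stopping problem has a pure equilibrium.
\item[\rm(b)] Every stopping problem has a pure strategy that is an equilibrium of the mixed game.
\item[\rm(c)] $V$ is cautious or a two-utility criterion.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:suff} shows that (c) implies (b), and (b) clearly implies (a). If (c) fails, apply Proposition \ref{prop:kernel} in the pure game to a directed triangle, which has no kernel.
\end{proof}

\begin{theorem}[Mixed equilibria]\label{thm:mixed}
Let $V$ be a regular criterion. Every stopping problem has a mixed equilibrium if and only if $V$ has no dip.
\end{theorem}
\begin{proof}
Sufficiency is Theorem \ref{thm:kakutani}. If $V$ has a dip, then by Lemma \ref{lem:segment} it is neither cautious nor a two-utility criterion. Apply Proposition \ref{prop:kernel} in the mixed game to a directed triangle.
\end{proof}

\begin{corollary}\label{cor:np}
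Fix a criterion for which some stopping problem has no pure equilibrium. Then deciding whether a given stopping problem has a pure equilibrium is NP-hard, with rewards and transition probabilities specified as entries of a fixed finite list that depends on the criterion. For a regular criterion the same statement holds for mixed equilibria.
\end{corollary}
\begin{proof}
Deciding whether a directed graph with out-degrees at most two has a kernel is NP-complete \cite{Fra}. By the two theorems above, Proposition \ref{prop:kernel} applies and provides the reduction.
\end{proof}

\section{The myopic adjustment process}\label{sec:myopic}
The myopic adjustment process in pure strategies is $S_{n+1}=\Theta(S_n)$. In its \emph{sequential} version, one state is drawn uniformly and independently in each round, and only that state is updated.

\begin{theorem}\label{thm:myopic}
Let $V$ be a criterion.
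\begin{enumerate}
\item[\rm(i)] The process converges for every stopping problem and every $S_0$ if and only if $V$ is expected utility. This is also equivalent to every stopping problem having exactly one pure equilibrium value function.
\item[\rm(ii)] The process converges from $S_0=E$ for every stopping problem if and only if $V$ is cautious. It then takes at most $|E|$ steps.
\item[\rm(iii)] The sequential process converges almost surely for every stopping problem and every $S_0$ if and only if $V$ is cautious or a two-utility criterion.
\end{enumerate}
\end{theorem}
\begin{proof}
If $V=c_u$, then $u(\nu_{S_n})$ is non-decreasing by Lemma \ref{lem:linear}, and hence eventually constant. So is $S_n$. The equilibrium value is unique, because its composition with $u$ solves the Bellman equation. Sufficiency in (ii) follows from \eqref{eq:shrink}, and in (iii) from Theorem \ref{thm:suff}.

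Each property in the theorem implies that pure equilibria always exist. By Theorem \ref{thm:pure}, $V$ is then cautious or a two-utility criterion. This proves (iii). For (i) and (ii) it remains to treat two cases. We omit the absorbing states when listing stopping sets.

\emph{Case 1: $V=\max\{c_{u_1},c_{u_2}\}$ is not expected utility.}
For $\{i,j\}=\{1,2\}$ there are lotteries $\mu_i$ with $a_i:=c_{u_i}(\mu_i)>c_{u_j}(\mu_i)$. Choose $\theta_i$ with $u_i(\mu_j)<\theta_i<u_i(a_j)$. Let the state $x_i$ move to $x_j$ with probability $\varepsilon$, and otherwise be absorbed with reward law $\mu_i$. Define its reward by
\[
u_i(r(x_i))=\varepsilon\theta_i+(1-\varepsilon)u_i(\mu_i).
\]
For small $\varepsilon$, the utility $u_j$ always prefers stopping at $x_i$. The utility $u_i$ prefers continuing there exactly when $u_i(\nu_S(x_j))>\theta_i$, that is, when $x_j\in S$. So $\Theta$ interchanges $\{x_1,x_2\}$ and $\emptyset$, and the process started from $E$ cycles. Moreover $\{x_1\}$ and $\{x_2\}$ are equilibria with different values.

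\emph{Case 2: $V$ is cautious but not expected utility.}
Define a utility function $u$ by $V(\delta_0+u(z)e)=z$. If \eqref{NCI} were always an equality, we could replace each atom $\delta_z$ of a lottery by $\delta_0+u(z)e$, and so obtain $V=c_u$. Hence \eqref{NCI} is strict for some lotteries $\mu,\rho$ and some $\lambda\in(0,1)$. Choose $b<b'$ strictly between its two sides.

Let the state $y$ have reward $b$, move to $x$ with probability $\lambda$, and otherwise be absorbed with reward law $\rho$. Let $x$ move to $y$ with probability $\varepsilon$, and otherwise be absorbed with reward law $\mu$. Give $x$ a reward $a$ with
\[
V(\varepsilon\delta_b+(1-\varepsilon)\mu)<a<V(\varepsilon\delta_{b'}+(1-\varepsilon)\mu).
\]
For small $\varepsilon$ we have $V(\mu_S(y))<b$ if $x\in S$, and $V(\mu_S(y))>b'$ if $x\notin S$. If $y\in S$, then $V(\mu_S(x))<a$. By \eqref{NCI}, $V(\mu_\emptyset(x))>a$. Since
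\[
\mu_{\{x\}}(x)=\varepsilon\lambda\delta_a+(1-\varepsilon\lambda)\mu_\emptyset(x),
\]
Lemma \ref{lem:segment} gives $V(\mu_{\{x\}}(x))>a$ as well. So $\Theta$ interchanges $\{x\}$ and $\{y\}$. Moreover $\emptyset$ and $\{x,y\}$ are equilibria with different values.
\end{proof}

\begin{remark}\label{rem:qc}
The process of \cite[Section 5]{CL} selects the largest best reply in the mixed game. On pure strategies it agrees with $\Theta$ for cautious and two-utility criteria, by Lemma \ref{lem:segment}. The same holds for every quasi-convex criterion. Indeed, $V(\mu)\le b$ then implies $1\in R(b,\mu)$. If $V(\mu)>b$ and $q>0$, then $v_{b,\mu}(q)<v_{V(\mu),\mu}(q)\le V(\mu)$, so $R(b,\mu)=\{0\}$.
\end{remark}

\section{Applications}\label{sec:appl}
In this section $U$ denotes a criterion before normalization.

\subsection{A non-linear function of an expected reward}
Let $U(\mu)=f(\mu)+g(h(\mu))$, where $f$ and $h$ are continuous on $[0,1]$ and $g\in C^2(\mathbb R)$. Assume that $1,f,h$ are linearly independent, and that
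\[
u_y:=f+g'(y)h\ \text{ is strictly increasing for every } y\in Y:=h([0,1]).
\]
The derivative of $U$ at $\mu$ in a direction $k$ is $u_{h(\mu)}(k)$, so $U$ is a criterion. The next result shows that, for each such triple $(f,g,h)$, the concavity condition of \cite{CL} is necessary.

\begin{corollary}\label{cor:g}
Mixed equilibria always exist if and only if $g$ is concave on $Y$. Pure equilibria always exist if and only if $g$ is affine on $Y$.
\end{corollary}
\begin{proof}
Let $a<b$ and $\mu=(1-\eta)\delta_a+\eta\delta_1$. For small $\eta$ we have $u_y(\mu)<u_y(b)$ for all $y\in Y$, which gives (R1). For (R2), choose $F_0$ and $k\in W_{F_0}$ with $f(k)=1$ and $h(k)=0$. Replacing $\mu\in\Delta_F^\circ$ by $\mu+\eta k$ adds $\eta(1-q)$ to the objective. The maximum over $q$ is convex in $\eta$, and the maximizer is unique wherever this maximum is differentiable. So $U$ is regular.

If $g$ is concave on $Y$ there is no dip, and if $g$ is affine on $Y$ the criterion is expected utility. Now suppose that $g''$ has a non-zero value on $Y$. By continuity it has a value of the same sign at some $y=h(b)$ with $b\in(0,1)$. Since $1,u_y,h$ are independent, for large $F$ there is $\mu\in\Delta_F^\circ$ with $u_y(\mu)=u_y(b)$ and $h(\mu)\ne y$. The function $\varphi(t)=U((1-t)\delta_b+t\mu)$ satisfies
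\[
\varphi'(0)=0,\qquad \varphi''(0)=g''(y)(h(\mu)-y)^2 .
\]
If $g''(y)>0$, replace $\mu$ by $\mu-\eta e$ with $\eta>0$ small. Then $\varphi$ first falls and later exceeds $\varphi(0)$, which is a dip. If $g''(y)<0$, replace $\mu$ by $\mu+\eta e$. Then $\varphi$ first rises and later falls below $\varphi(0)$. In both cases the conclusion of Lemma \ref{lem:segment} fails. Now apply Theorems \ref{thm:pure} and \ref{thm:mixed}.
\end{proof}

The mean-variance criterion has $f(z)=-\gamma z^2$, $h(z)=z$ and $g(y)=y+\gamma y^2$. It satisfies the assumptions for $0<\gamma\le1/2$, and any $\gamma>0$ reduces to this case by rescaling the rewards. By Corollary \ref{cor:np}, deciding whether a mean-variance stopping problem has a pure equilibrium is NP-hard for each fixed $\gamma>0$. The same is true for mixed equilibria.

\subsection{Probability distortion}
Let $u$ be a utility function, let $w$ be an increasing homeomorphism of $[0,1]$, and put
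\[
U(\mu)=\int_0^1w\big(\mu((z,1])\big)\,du(z).
\]
This is a criterion, known as rank-dependent utility.

\begin{corollary}
Pure equilibria always exist if and only if $w$ is the identity. If $w$ is analytic near $[0,1]$ and $w'>0$ on $[0,1]$, then mixed equilibria always exist if and only if $w$ is concave.
\end{corollary}
\begin{proof}
The identity gives expected utility. A concave $w$ gives a concave $U$, which has no dip. For the converses put $\bar w(x)=1-w(1-x)$. If $a<b<c$ and $\mu=\alpha\delta_a+(1-\alpha-\beta)\delta_b+\beta\delta_c$, then
\begin{equation}\label{eq:rdu}
\begin{split}
&U((1-t)\delta_b+t\mu)-U(\delta_b)\\
&\qquad=(u(c)-u(b))\,w(t\beta)-(u(b)-u(a))\,\bar w(t\alpha).
\end{split}
\end{equation}

Suppose pure equilibria always exist. Given $\alpha,\beta>0$ with $\alpha+\beta\le1$, take $a=0$, $c=1$, and $b$ such that \eqref{eq:rdu} vanishes at $t=1$. By Theorem \ref{thm:pure} and Lemma \ref{lem:segment}, it vanishes for all $t$. So $w(t\beta)/w(\beta)=\bar w(t\alpha)/\bar w(\alpha)$, and this ratio depends only on $t$. Letting $\beta\to1$ or $\alpha\to1$ shows that it equals both $w(t)$ and $\bar w(t)$. Thus $w$ is multiplicative with $w(1/2)=1/2$, and so it is the identity.

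Now let $w$ be analytic with $w'>0$. Then (R1) follows from \eqref{eq:rdu}. For (R2), let $F$ contain $0,b,1$ and have $n+1\ge4$ points. As coordinates $y_1,\dots,y_n$ on $\Delta_F$, use the lower tail probabilities below $b$ and the upper tail probabilities above $b$. With $t=1-q$, the objective is a constant plus $\sum_j\alpha_jw_j(ty_j)$, where $\alpha_j\ne0$ and $w_j\in\{w,\bar w\}$. Its maximum over $t$ is Lipschitz in $y$. At a point of differentiability, two maximizers $t\ne t'$ must satisfy
\[
t\,w_j'(ty_j)-t'w_j'(t'y_j)=0\quad\text{for all }j .
\]
The left side is analytic in $y_j$ and non-zero at $y_j=0$. So $y_j$ is a simple zero of it or of one of its derivatives. By the implicit function theorem, the solutions $(t,t',y)$ lie on countably many two-dimensional manifolds. Since $n\ge3$, the corresponding $y$ form a null set, which proves (R2).

If $w$ is not concave, choose $\beta\in(0,1)$ with $w''(\beta)>0$. The minimum of $w'$ on $[0,\beta]$ is attained at some $x_0<\beta$. For $m$ slightly larger than this minimum, $\psi(x)=w(x)-mx$ satisfies $\psi'(x_0)<0$ and $\psi(\beta)>\max_{[0,x_0]}\psi$. In \eqref{eq:rdu} take $a=0$, $b=1/2$ and $\alpha$ small, and define $c$ by
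\[
u(c)-u(b)=\alpha\,w'(1)\,(u(b)-u(0))/(m\beta).
\]
As $\alpha\to0$, the expression \eqref{eq:rdu} divided by $u(c)-u(b)$ converges uniformly to $\psi(t\beta)$. Hence there is a dip, and Theorem \ref{thm:mixed} applies.
\end{proof}

\section{Discussion and relation to the literature}\label{sec:disc}
A criterion built from several certainty equivalents can be read as a committee that votes on stopping. Voting games of this kind are studied in \cite{HP,KYN}, and monotone best replies in two-player stopping games appear in \cite{Mam}. The existence proofs of Section \ref{sec:suff} use such monotonicity together with classical policy improvement. The content of Theorem \ref{thm:pure} lies in the converse, where $V$ is an arbitrary criterion and the utility functions have to be produced from the existence of equilibria. Simulating circuits by players is a standard idea in the complexity theory of games \cite{DGP}. Here the payoffs cannot be designed, since all agents share the given $V$, and the rigidity theorem is what supplies the required circuits.

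Some questions remain open. We do not know whether Theorem \ref{thm:mixed} holds without (R1) and (R2). Theorem \ref{thm:myopic} describes adjustment with mixed best replies only in the cases of Remark \ref{rem:qc}. Strict monotonicity is used throughout, so the variance criterion of \cite{CL} is not covered. Finally, all the results concern stationary Markov strategies. Time-dependent equilibria may exist when stationary ones do not, as in the conditional stopping example of \cite{NZ}.

\appendix
\section{Technical results}

\begin{lemma}\label{lem:linear}
Equation \eqref{eq:rec}, with its boundary condition, has a unique solution, which is continuous in $\mathbf p$. For stopping sets $S,S'$ and a utility function $u$,
\[
u(\nu_{S'}(x))-u(\nu_S(x))=\mathbb E_x\sum_{n=0}^{\tau_{S'}}(1_{S'}-1_S)(X_n)\big[u(r(X_n))-u(\mu_S(X_n))\big],
\]
where $\tau_{S'}$ is the entry time of $S'$. In particular, suppose that $u$ weakly prefers each changed decision, given the continuation laws $\mu_S$. Then $u(\nu_{S'})\ge u(\nu_S)$, with strict inequality at each changed state where the preference is strict.
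\end{lemma}
\begin{proof}
Restricted to the non-absorbing states, the transition matrix has spectral radius less than one. This remains true when its rows are multiplied by $1-p_x$, which gives the first claim. For the identity, subtract the equations \eqref{eq:rec} for $S'$ and $S$, and iterate.
\end{proof}

\begin{lemma}\label{lem:retract}
Let $b\in(0,1)$ and let $F\supset\{0,b,1\}$ be finite. There is a continuous retraction $\pi_b$ of $\Delta_F$ onto $\Delta_F\cap\{V=b\}$ that maps $\Delta_F^\circ$ into itself. If $L\subset W_F$ is a subspace of codimension $m$, then $\{\nu:\pi_b\nu-\delta_b\in L\}$ lies in the union of two affine subspaces of codimension at least $m-1$ in the affine hull of $\Delta_F$.

Consequently, every $\mu\in\Delta_F$ with $V(\mu)=b$ is a limit of lotteries $\mu'\in\Delta_F^\circ$ with $V(\mu')=b$. If $m\ge2$, these can be chosen with $\mu'-\delta_b\notin L$.
\end{lemma}
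\begin{proof}
The function $V$ increases strictly along the broken line from $\delta_0$ through $\nu$ to $\delta_1$. Let $\pi_b\nu$ be its unique point with $V=b$. Uniqueness and compactness give continuity. We have $\pi_b\nu=s\nu+(1-s)\delta_j$ with $s\in(0,1]$ and $j\in\{0,1\}$. Hence $\pi_b$ preserves $\Delta_F^\circ$, and $\pi_b\nu\in\delta_b+L$ implies that $\nu$ lies in the affine hull of $\delta_j$ and $\delta_b+L$. For the last claims, apply $\pi_b$ to points of $\Delta_F^\circ$ near $\mu$, chosen outside these two hulls when $m\ge2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BZZ} E.~Bayraktar, J.~Zhang, and Z.~Zhou. \emph{Time consistent stopping for the mean-standard deviation problem---the discrete time case}. SIAM Journal on Financial Mathematics, 10(3):667--697, 2019.

\bibitem{CDO} S.~Cerreia-Vioglio, D.~Dillenberger, and P.~Ortoleva. \emph{Cautious expected utility and the certainty effect}. Econometrica, 83(2):693--728, 2015.

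\bibitem{CL} S.~Christensen and K.~Lindensj\"o. \emph{Time-inconsistent stopping, myopic adjustment \& equilibrium stability: with a mean-variance application}. arXiv:1909.11921, 2019.

\bibitem{DGP} C.~Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou. \emph{The complexity of computing a Nash equilibrium}. SIAM Journal on Computing, 39(1):195--259, 2009.

\bibitem{Dil} D.~Dillenberger. \emph{Preferences for one-shot resolution of uncertainty and Allais-type behavior}. Econometrica, 78(6):1973--2004, 2010.

\bibitem{Fra} A.~S. Fraenkel. \emph{Planar kernel and Grundy with $d\le3$, $d_{out}\le2$, $d_{in}\le2$ are NP-complete}. Discrete Applied Mathematics, 3(4):257--262, 1981.

\bibitem{HP} P.~J.-J. Herings and A.~Predtetchinski. \emph{Voting in collective stopping games}. Working paper, Maastricht University, 2013.

\bibitem{HNZ} Y.-J. Huang, A.~Nguyen-Huu, and X.~Y. Zhou. \emph{General stopping behaviors of na\"ive and non-committed sophisticated agents, with application to probability distortion}. Mathematical Finance, 30(1):310--340, 2020.

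\bibitem{HZ} Y.-J. Huang and Z.~Zhou. \emph{The optimal equilibrium for time-inconsistent stopping problems---the discrete-time case}. SIAM Journal on Control and Optimization, 57(1):590--609, 2019.

\bibitem{KS} E.~Karni and Z.~Safra. \emph{Behaviorally consistent optimal stopping rules}. Journal of Economic Theory, 51(2):391--402, 1990.

\bibitem{KYN} M.~Kurano, M.~Yasuda, and J.~Nakagami. \emph{Multi-variate stopping problem with a majority rule}. Journal of the Operations Research Society of Japan, 23(3):205--223, 1980.

\bibitem{Mam} J.~W. Mamer. \emph{Monotone stopping games}. Journal of Applied Probability, 24(2):386--401, 1987.

\bibitem{NZ} M.~Nutz and Y.~Zhang. \emph{Conditional optimal stopping: a time-inconsistent optimization}. Annals of Applied Probability, 30(4):1669--1692, 2020.

\bibitem{strotz} R.~Strotz. \emph{Myopia and inconsistency in dynamic utility maximization}. The Review of Economic Studies, 23(3):165--180, 1955.

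\bibitem{XZ} Z.~Q. Xu and X.~Y. Zhou. \emph{Optimal stopping under probability distortion}. Annals of Applied Probability, 23(1):251--282, 2013.

\end{thebibliography}
\end{document}
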